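# Maximum Noise Level in Highly Smooth Strongly Convex Black-Box Optimization with Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a strongly convex function on $\mathbb R^d$ with Lipschitz gradient and smoothness order $\beta>2$, given values $\tilde f=f+\xi$ with $\mathbb E\xi^2\le\Delta^2$. For independent noise, a large enough batch compensates for any $\Delta$. We find the limits of this effect for two kinds of correlated noise. First, if independence from the random directions is required only of each pair of noise values separately, the effect stops at batch size $B=d$. Second, let the noise be one random function, drawn once, with second moment at most $\Delta^2$ at every point. In normalized units, the maximum noise level at which accuracy $\varepsilon$ can be reached with probability $2/3$ is
$$\frac{\varepsilon^{\frac{\beta}{2(\beta-1)^2}}}{d}\sqrt{\ln\Big(1+d\,\varepsilon^{\frac{\beta(\beta-2)}{(\beta-1)^2}}\Big)},$$
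up to factors depending only on $\beta$. This holds for condition number $L\ge3$, initial distance bound $R\ge1$ and $\varepsilon\le(L\ln(2dR))^{-C_0(\beta)}$. A multiscale method attains this level with polynomially many oracle calls, and no number of calls improves its order.

## 1 Introduction

Consider the problem
$$f^*=\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where only noisy values of $f$ are available. Lobanov [1] judges a method for (1) by three criteria: the number $N$ of iterations, the number $T$ of oracle calls, and the maximum noise level $\Delta$ compatible with accuracy $\varepsilon$. A main conclusion of that paper concerns *overbatching*: once the batch size $B$ exceeds a multiple of $d$, the admissible noise level grows like $\sqrt B$.

The oracle of [1] is defined for one pair of calls. The two noise values have bounded second moments and are independent of the random direction and radius. The analysis then divides the variance by $B$, which needs information about the joint law of the batch. That law is often far from a product:

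a) *shared randomness*: all calls of an iteration use the same simulation seed;

b) *computational noise*: a program with a fixed seed repeats its error when a query is repeated [2];

c) *confidentiality*: the owner of $f$ releases a single perturbed copy of it.

This leads to our question.

> **How far can overbatching raise the maximum noise level when the noise is correlated?**

We treat case a) by a model in which the noise is redrawn at every iteration, and cases b) and c) by a model in which it is drawn once. In the second model the iterates depend on the noise they will meet next. This produces a new power of $\varepsilon$ and a logarithm, and we show that both are exact.

### 1.1 Main Assumptions and Notations

**Assumption 1 (Higher order smoothness).** Let $\beta>2$ and $l=\lceil\beta\rceil-1$. The function $f$ is $l$ times differentiable, and its degree-$l$ Taylor polynomial $T_x$ at $x$ satisfies $|f(z)-T_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z\in\mathbb R^d$.

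**Assumption 2 (Strong convexity and smoothness).** We have $\mu I\preceq\nabla^2f\preceq LI$, and the minimizer satisfies $\|x^*\|\le R$.

Put $\ell=(\mu/L_\beta)^{1/(\beta-2)}$. Replacing $f(x)$ by $f(\ell x)/(\mu\ell^2)$ makes $\mu=L_\beta=1$, and we use these units throughout. For general constants, read $L/\mu$, $R/\ell$, $\varepsilon/(\mu\ell^2)$ and $\Delta/(\mu\ell^2)$ for $L,R,\varepsilon,\Delta$. We always assume $L\ge3$, $R\ge1$ and $d\ge2$. The resulting class is denoted by $\mathcal F$.

Methods know the class parameters and $\Delta$. The law of the noise is unknown and may depend on $f$.

**Definition 1 (Refreshed oracle).** At each iteration the method draws fresh randomness $\Theta$ and chooses $B$ pairs of points $x_i^\pm$ from $\Theta$ and the past. It receives $f(x_i^\pm)+\xi_i^\pm$. Conditionally on the past, each pair $(\xi_i^+,\xi_i^-)$ is independent of $\Theta$ and satisfies $\mathbb E(\xi_i^\pm)^2\le\Delta^2$.

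**Definition 2 (Frozen oracle).** A query $x$ returns $\tilde f(x)=f(x)+\xi(x)$. Here $\xi$ is a jointly measurable random function, drawn once and independently of the method's randomness, with $\mathbb E\xi(x)^2\le\Delta^2$ for every fixed $x$.

Definition 1 imposes the noise condition of [1] on every pair in the batch. Definition 2 bounds the noise at each fixed point, and makes no promise at adaptively chosen points.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences. Set
$$\Delta_1=\frac{\varepsilon^{\frac{\beta}{2(\beta-1)}}}{\sqrt d},\qquad \Delta_2=\frac{\varepsilon^{\frac{\beta}{2(\beta-1)^2}}}{d},\qquad \Gamma=\frac{\Delta_1}{\Delta_2},\qquad \Delta_*=\Delta_2\sqrt{\ln(1+\Gamma^2)}.$$
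Thus $\Delta_*$ is the expression in the abstract, and $\Gamma^2\le d$ for $\varepsilon\le1$.

### 1.2 Related Works and Our Contributions

**Table 1.** Order of the maximum noise level for small $\varepsilon$ and sufficiently large budgets. The dependence on $L$ is omitted in the first row.

| Reference | Noise | Noise level |
|---|---|---|
| Lobanov [1] | variance divided by $B$ | at least $\Delta_1\sqrt{B/d}$ |
| [6], [7], [8] | independent, or jointly independent of the directions | $\Delta_1\sqrt{NB/d}$ |
| Loginov et al. [8] | bounded adversarial | between $\Delta_1$ and $\Delta_1\sqrt{\ln(4T)}$ |
| **Theorem 1** | refreshed | $\Delta_1\sqrt{N\min\{B,d\}/d}$ |
| **Theorem 2** | frozen | $\Delta_2\sqrt{\ln(1+\Delta_1^2/\Delta_2^2)}$ |

Rates under higher order smoothness were developed in [3–6]. Zhang et al. [7] and Loginov et al. [8] proved that the $d^2$ oracle complexity of [6] is optimal. The closest work to ours is [8]. It allows random noise whose whole batch is independent of the directions, as well as martingale, Lipschitz and uniformly bounded errors. These models do not contain Definitions 1 and 2.

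Lower bounds for bounded errors based on concentration of measure appear in [9, 10]; they limit the number of queries. Correlation is also known to reduce the effective sample size under Markovian noise [11] and in nonparametric regression [12].

We borrow several tools. The radial bump and the hypercube argument follow [7], and the lower bound of Theorem 1 for $B\le d$ is known from [7, 8]. Our estimator combines Gaussian smoothing [13] with higher order differences [14, 7]. The corrections in Algorithm 1 resemble those of multigrid optimization [15]. Controlling the reuse of randomness through stability is a theme of adaptive data analysis [16].

**Our contributions** are as follows.

- For the refreshed oracle, we show that batches larger than $d$ do not improve the order of the minimax error once $N$ is large. For every $N$, the admissible noise level at small $\varepsilon$ stays bounded as $B\to\infty$.
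- We construct a frozen noise of level $C\Delta_*$ that defeats any given method for small $\varepsilon$, however many calls it makes.
- We give a method that tolerates every frozen noise of level $c\Delta_*$ when $\varepsilon\le(L\ln(2dR))^{-C_0}$.

*Paper Organization.* Section 2 introduces the tools and treats the refreshed oracle. Section 3 contains the main result, on the frozen oracle. Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Limits of Overbatching for the Refreshed Oracle

### 2.1 Gradient Approximation and Hard Functions

Let $w_1,\dots,w_l$ solve the Vandermonde system $\sum_iw_i=1$, $\sum_iw_ii^k=0$ for $1\le k<l$. For a radius $t>0$, put $\sigma=t/\sqrt d$. With independent standard Gaussian vectors $Z_s$, define
$$\hat G_t\varphi(x)=\frac1S\sum_{s=1}^S\sum_{i=1}^lw_i\frac{\varphi(x+i\sigma Z_s)-\varphi(x-i\sigma Z_s)}{2i\sigma}\,Z_s.\tag{2}$$
Every use of an estimator draws new directions. Write $G_tf=\mathbb E\hat G_tf$, and let $b_t=G_tf-\nabla f$ be the bias.

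**Lemma 1.** There is $M=M(\beta)$ such that, for all $f\in\mathcal F$, $x$ and $t$,
$$\|b_t(x)\|\le Mt^{\beta-1},\qquad\|\nabla b_t(x)\|\le Mt^{\beta-2},$$
$$\mathbb E\|\hat G_tf(x)\|^2\le C(1+d/S)\big(\|\nabla f(x)\|^2+t^{2\beta-2}\big).$$
Moreover, $\|\nabla^2f(x)-\nabla^2f(y)\|\le CL\|x-y\|^{\min\{1,\beta-2\}}$ whenever $\|x-y\|\le1$.

For the lower bounds, fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Put
$$\psi_{\theta,t}(x)=-2\langle\theta,x\rangle\,\phi(\|x\|^2/t^2).$$

**Lemma 2.** There is $c_0=c_0(\beta)\in(0,1/30]$ with the following property. If $t\le1$ and $\|\theta\|\le c_0t^{\beta-1}$, then $\|\nabla^2\psi_{\theta,t}\|\le1/2$, and $\psi_{\theta,t}$ satisfies Assumption 1 with constant $1/2$.

Hence $\|x\|^2$ plus at most two translates of such bumps satisfies Assumption 1 and has Hessian between $I$ and $3I$.

### 2.2 The Effective Batch Size

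**Theorem 1.** Consider $N$ iterations of the refreshed oracle with $\Delta>0$. Put
$$\bar B=\min\{B,d\},\qquad \mathcal E=\Big(\frac{d^2\Delta^2}{N\bar B}\Big)^{\frac{\beta-1}{\beta}}.$$

(a) For every method there are $f\in\mathcal F$ and an admissible noise such that $f(\hat x)-f^*>c\min\{1,\mathcal E\}$ with probability at least $7/18$. Given the past and the queries, each pair of noise values has law $\mathcal N(0,\Delta^2I_2)$.

(b) If $B\ge l$ and $N\ge d/\bar B$, some method guarantees
$$\mathbb Ef(\hat x)-f^*\le C\mathcal E+C\big(dLR/(N\bar B)\big)^2$$
for all $f\in\mathcal F$ and all admissible noises.

By (a), a small expected error $\varepsilon$ requires $\Delta\le C\Delta_1\sqrt N$ for every $B$. So no method achieves the unbounded growth in $B$ stated in [1, Theorem 2] if the noise condition is imposed pair by pair. A joint condition, such as that of [8], is needed. The proof of Theorem 1 is in Appendix B.

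## 3 Maximum Noise Level for the Frozen Oracle

We also need a Hessian approximation. With further independent standard Gaussian vectors $Z'_s$, let
$$\hat Q_t\varphi(x)=\frac1S\sum_{s=1}^S\sum_{i=1}^lw_i\frac{\varphi(x+i\sigma Z_s)-\varphi(x+i\sigma Z'_s)}{(i\sigma)^2}\,(Z_sZ_s^\top-I).$$
The next lemma bounds the cost of using either estimator at a point that depends on the noise.

**Lemma 3.** Let $f\in\mathcal F$, and let the noise be frozen with level $0<\Delta\le1$. Let $S\ge d^4(LR/\Delta)^2$, $t\le1$ and $0<\Lambda\le1/t$. Fix a deterministic $y$ with $\|y-x^*\|\le2R$. Let $X$ be a random point such that the directions are independent of $(X,\xi)$, and put $E=\{\|X-y\|\le\Lambda\sigma\}$. Then
$$\mathbb E\big[\|\hat G_t\tilde f(X)-G_tf(X)\|\,\mathbf 1_E\big]\le Ce^{\Lambda^2}\Delta/\sigma,$$
$$\mathbb E\big[\|\hat Q_t\tilde f(X)-\nabla G_tf(X)\|_F\,\mathbf 1_E\big]\le Ce^{\Lambda^2}\Delta/\sigma^2.$$

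This lemma suggests the answer. Accuracy $\varepsilon$ needs a radius $h$ with $h^{\beta-1}=\sqrt\varepsilon$, used within distance about $h$ of $x^*$. Finding such a point needs a radius $H$ with $H^{\beta-1}\approx h$. The noise moves that point by about $\sqrt d\Delta/H$, which is $K=d\Delta/(hH)$ times $h/\sqrt d$. The noise at radius $h$ can then be amplified by $e^{CK^2}$, and requiring $e^{CK^2}\Delta\le\Delta_1$ gives $\Delta_*$.

To reach this level, Algorithm 1 measures the contribution of each radius at its own point $y_j$. Small radii are used at points that are less accurate but also less sensitive to the noise.

---

**Algorithm 1: Zero-Order Multiscale Descent**

**Input:** $\varepsilon,\Delta,L,R,\beta$. Set $h=\varepsilon^{1/(2\beta-2)}$ and $t_j=2^jh$. Let $J$ be the largest integer with $t_J^{\beta-1}\le h$. Set $H=t_J$, $\gamma=1-1/\beta$, $\eta=1/L$, $n=\lceil2L\ln(R/\sqrt\varepsilon)\rceil$ and $S=\lceil d^4(LR/\Delta)^2\rceil$.

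**For** each stage $j=0,\dots,J$:

1. Set $p=J-\lfloor\gamma j\rfloor$, $m=\max\{j,p\}$ and $x_0=0$.
2. For $k=0,\dots,n-1$, set $x_{k+1}=x_k-\eta\big(\hat G_{t_m}\tilde f(x_k)+\sum_{i=p}^{m-1}D_i\big)$.
3. Set $y_j=x_n$. If $j<J$, set $D_j=\hat G_{t_j}\tilde f(y_j)-\hat G_{t_{j+1}}\tilde f(y_j)$.

Compute $g=\hat G_H\tilde f(y_J)+\sum_{i=0}^{J-1}D_i$ and $Q=\hat Q_H\tilde f(y_J)$.

**Return:** $\hat x=y_J-Q^{-1}g$, or $y_J$ if $Q$ is singular.

---

The sum in step 2 is either empty or uses only indices $i<j$, so the method is well defined. We can now state the main result.

**Theorem 2.** There are constants $c,C,C_0$, depending only on $\beta>2$, such that the following holds for the frozen oracle.

(a) Let $\varepsilon\le c$ and $\Delta\ge C\Delta_*$. For every method, with any number of oracle calls, there are $f\in\mathcal F$ and a noise of level $\Delta$ such that $\mathbb P(f(\hat x)-f^*>\varepsilon)>1/3$. The law of $\xi(x)$ can be taken symmetric and the same for all $x$.

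(b) Let $\varepsilon\le(L\ln(2dR))^{-C_0}$ and $\Delta\le c\Delta_*$. With suitable inputs, Algorithm 1 satisfies $\mathbb P(f(\hat x)-f^*\le\varepsilon)\ge2/3$ for every $f\in\mathcal F$ and every noise of level $\Delta$. It uses $\mathcal O(L\ln(R/\varepsilon)\ln(1/\varepsilon))$ iterations, and its number of calls is polynomial in $d,L,R,1/\varepsilon$.

### Proof of part (a)

Fix a large constant $\Gamma_0$. If $\Gamma\le\Gamma_0$, then $\Delta_*\ge c\Delta_1$, and the Gaussian field of Appendix B proves the claim (see the remark there). So assume $\Gamma>\Gamma_0$, which also gives $d>\Gamma_0^2$. We build one observed function that is a noisy version of two different objectives.

**The two objectives.** In this part, define $H,s,h,\tau$ by
$$s=c_0H^{\beta-1},\qquad h=s/4,\qquad\tau=c_0h^{\beta-1}=8\sqrt\varepsilon.$$
For $\varepsilon\le c$ we have $H\le1$. Also $sH/d\le C\Delta_2$ and $\omega:=\tau h/\sqrt d\le C\Delta_1$. For $\|a\|=s$ and $\|\theta\|=\tau$, put
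$$f_{a,\theta}(x)=\|x\|^2+\psi_{a,H}(x)+\psi_{\theta,h}(x-a).$$
Both cutoffs equal $1$ near $a+\theta$, so the gradient vanishes there. By Lemma 2, $f_{a,\theta}\in\mathcal F$, and its minimizer is $a+\theta$.

Let $\delta=\lambda/\sqrt d\le1/4$, where $\lambda$ is chosen below. Draw $a$ uniformly from the sphere of radius $s$, and $u$ uniformly from the unit sphere of $a^\perp$. Set
$$a'=(1-\delta^2/2)\,a+s\delta\sqrt{1-\delta^2/4}\;u.$$
Then $(a,a')$ is a uniformly random pair of points at distance $s\delta$ on that sphere, so it is exchangeable. Independently, draw $\theta,\theta'$ independent and uniform on the sphere of radius $\tau$.

**The observed function.** At a point $x$, write
$$P_1=\psi_{a,H}(x),\quad P_1'=\psi_{a',H}(x),\quad P_2=\psi_{\theta,h}(x-a),\quad P_2'=\psi_{\theta',h}(x-a').$$
Define $F(x)=\|x\|^2+F_1(x)+F_2(x)$ as follows. Take $F_1=P_1$ if $|P_1|\ge|P_1'|$, and $F_1=P_1'$ otherwise. Take $F_2=P_2$ if
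$$\frac{|P_2|-|P_2'|}{\omega}+\frac{\sqrt d}{s^2\delta}\langle x,a-a'\rangle\ge0,$$
and $F_2=P_2'$ otherwise. Apart from ties, both rules are symmetric in the two objectives.

**The noise level.** Fix $x$ and condition on $(a,\theta)$. We bound $F(x)-f_{a,\theta}(x)$.

For the first bump, $P_1'=(1-\delta^2/2)P_1+W$, where $|W|\le2s\delta|\langle u,x\rangle|\mathbf 1_{\{\|x\|\le H\}}$. If $|P_1'|\ge|P_1|$, then $\delta^2|P_1|/2\le|W|$, and so $|P_1'-P_1|\le2|W|$. By Fact A.1,
$$\|F_1-P_1\|_4\le Cs\delta H/\sqrt d\le C\lambda\Delta_2.$$

For the second bump, $P_2=P_2'=0$ unless $\|x-a\|\le s/2$. In that ball $\langle x,a\rangle\ge s^2/2$. Since $u\perp a$,
$$\frac{\sqrt d}{s^2\delta}\langle x,a-a'\rangle\ge\frac\lambda4-\frac{\sqrt d}{s}|\langle u,x-a\rangle|.$$
Therefore $P_2'$ can be selected only if
$$\frac\lambda4+\frac{|P_2|}\omega\le Y:=\frac{\sqrt d}s|\langle u,x-a\rangle|+\frac{|P_2'|}\omega.$$
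Apply Fact A.1 to $u$, and to $\theta'$ given $a'$. This gives $\mathbb P(Y>y)\le Ce^{-cy^2}$. Since $|F_2-P_2|\le2\omega Y\mathbf 1_{\{Y\ge\lambda/4\}}$, we get $\|F_2-P_2\|_4\le C\Delta_1e^{-c'\lambda^2}$ for an absolute constant $c'>0$.

Choose $\lambda^2=\ln(1+\Gamma^2)/(2c')$. Then $\Delta_1e^{-c'\lambda^2}\le\Delta_2$. Also $\delta\le1/4$ for large $\Gamma_0$, because $\Gamma_0^2<\Gamma^2\le d$. We obtain
$$\sup_x\|F(x)-f_{a,\theta}(x)\|_4\le\Delta':=C\Delta_*.\tag{3}$$
These estimates allowed ties to be resolved either way. By exchangeability, (3) also holds for $F-f_{a',\theta'}$ given $(a',\theta')$.

**Failure of the method.** Any two points of the sphere of radius $\tau$ that lie in one ball of radius $\tau/2$ have inner product at least $\tau^2/2$. By Fact A.1, $\theta'$ falls in a given such ball with probability at most $2e^{-cd}\le0.02$. So the minimizers $a+\theta$ and $a'+\theta'$ are at least $\tau/2$ apart with probability at least $0.98$. In that case every output has error at least $\tau^2/32=2\varepsilon$ for one of the two objectives.

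Run the method on $F+U$, where the constant $U$ is independent and uniform on $[-4\Delta',4\Delta']$. For one of the two objectives, it fails with probability at least $0.49$. Fix parameters of that objective for which the conditional failure probability is at least $0.49$. This gives a deterministic $f\in\mathcal F$ and a random function $\xi_0=F-f$ that satisfies (3).

**Equal marginal laws.** Measure the noise in units of $\Delta'$. By (3) and Markov's inequality, the density $p_x$ of $\xi_0(x)+U$ satisfies
$$p_x(z)=\tfrac18\,\mathbb P(|\xi_0(x)-z|\le4)\le\bar p(z):=\tfrac18\min\{1,(|z|-4)_+^{-4}\}.$$
The function $\bar p$ is even, has integral $4/3$, and has a finite second moment.

With probability $3/4$, let $\xi=\xi_0+U$. Otherwise, let $\xi(x)$ be the quantile function of the density $3(\bar p-p_x)$, evaluated at one independent uniform variable. Every $\xi(x)$ then has density $\frac34\bar p$, so the noise has level $C\Delta_*$. The method fails with probability at least $0.75\cdot0.49>1/3$. ∎

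### Proof of part (b)

It is enough to prove error at most $C\varepsilon$. Indeed, replacing $\varepsilon$ by $\varepsilon/C$ changes $\Delta_*$ by at most a constant factor.

We use the parameters of Algorithm 1. A noise of a smaller level is also a noise of a larger level, so we may take
$$\Delta=KhH/d,\qquad K=c_1\sqrt{\ln(1+\Gamma^2)},$$
with $c_1\le1$ chosen below. The definition of $J$ gives $K\Delta_2/2\le\Delta\le K\Delta_2$.

Each of $h,H,2^{-J}$ is at most a constant times a positive power of $\varepsilon$. Each of $L,n,J,K$ is at most $CL\ln(2dR)\ln(1/\varepsilon)$. For large $C_0$ we may therefore use the following fact finitely many times.

> $(\star)$ A fixed positive power of $h$, $H$ or $2^{-J}$, multiplied by a fixed polynomial in $L,n,J,K$, is smaller than any prescribed constant.

Put
$$\sigma_j=t_j/\sqrt d,\qquad\rho_j=(H2^{-\gamma j})^{\beta-1},\qquad\nu_j=\sqrt d\,\Delta\,2^{\gamma j}/H.$$
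Since $\gamma(\beta-1)=\beta-2+1/\beta$ and $H^{\beta-1}\le h$, we have
$$t_j^{\beta-2}\rho_j\le2^{-j/\beta}\sqrt\varepsilon,\qquad\nu_j/\sigma_j=K2^{-j/\beta},\qquad\rho_j\ge2^{\gamma J}\sqrt\varepsilon.\tag{4}$$
In stage $j$, we also have $p\ge J/\beta$, $t_p^{\beta-1}\le2^{\beta-1}\rho_j$ and $\Delta/\sigma_p\le\nu_j$.

Lemma 1 has two consequences. First, by $(\star)$, every map $x\mapsto x-\eta G_{t_m}f(x)$ with $m\le J$ is $(1-\eta/2)$-Lipschitz. Second, for any points $z_p,\dots,z_m$,
$$\Big\|b_{t_m}(z_m)+\sum_{i=p}^{m-1}(b_{t_i}-b_{t_{i+1}})(z_i)\Big\|\le Mt_p^{\beta-1}+C\sum_{i=p}^mt_i^{\beta-2}\|z_i-x^*\|.\tag{5}$$
To see (5), replace every $z_i$ by $x^*$. The expression then telescopes to $b_{t_p}(x^*)$.

**The ideal run.** Use bars for the deterministic run in which each $\hat G_t\tilde f$ is replaced by $G_tf$. We claim that
$$\|\bar y_j-x^*\|\le A\rho_j,\qquad A=2^\beta M+1.\tag{6}$$
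Assume this for the earlier stages. By (4) and (5) with $z_m=x^*$, the update direction of stage $j$ at $x^*$ has norm at most $2^{\beta-1}M\rho_j+CA\sqrt\varepsilon$. Contraction gives
$$\|\bar x_k-x^*\|\le(1-\eta/2)^kR+2^\beta M\rho_j+CA\sqrt\varepsilon.$$
For $k=n$, the first term is at most $\sqrt\varepsilon$. Now (6) follows from the last inequality in (4) and $(\star)$. The same bound keeps all ideal iterates within $2R$ of $x^*$, as Lemma 3 requires.

**The guarded run.** The points $y_j$ depend only on the estimates in step 2 and on the $D_i$ with $i\ge J/\beta$. Define an auxiliary run with the same noise and directions, in which these estimates are guarded. A guarded estimate at radius $t$ and center $X$ is replaced by $G_tf(X)$ whenever $X$ is farther than $t/\sqrt d$ from the corresponding ideal point. By Lemma 3 with $\Lambda=1$, each guarded estimate differs from $G_tf(X)$ by at most $C\sqrt d\Delta/t$ in expectation.

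Let $u_j$ be the largest expected distance between a guarded iterate of stage $j$ and its ideal counterpart. For $i\ge J/\beta$, Lemma 1 gives
$$\mathbb E\|D_i-\bar D_i\|\le C\Delta/\sigma_i+CH^{\beta-2}u_i.$$
Contraction, and summation of the geometric series over $i\ge p$, give
$$u_j\le C\nu_j+CH^{\beta-2}\sum_{i<j}u_i.$$
The numbers $\nu_j$ grow geometrically. Induction and $(\star)$ therefore yield
$$u_j\le C\nu_j.\tag{7}$$

Each guarded estimate of stage $j$ uses a radius $t_q$ with $q\ge\max\{j,J/\beta\}$. By (7), (4) and Markov's inequality, it is replaced with probability at most $C\nu_q/\sigma_q\le CK2^{-J/\beta^2}$. There are at most $(n+2)(J+1)$ such estimates. By $(\star)$, with probability at least $14/15$ none is replaced, and then the guarded and real runs coincide.

Apply Markov's inequality to (7) twice more. With probability at least $12/15$, the real run satisfies
$$\sum_{i=0}^J\frac{\|y_i-\bar y_i\|}{\sigma_i}\le C_*K,\qquad\sum_{i=0}^J\|y_i-\bar y_i\|\le C\nu_J\le\sigma_J.\tag{8}$$
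Here $C_*$ does not depend on $c_1$, and the last inequality follows from (4) and $(\star)$.

**The final gradient.** Apply Lemma 3 to the real run, with $\Lambda=C_*K$ for the estimates in $g$ and with $\Lambda=1$ for $Q$. The condition $\Lambda\le1/t$ holds by $(\star)$. Two further uses of Markov's inequality show that, with probability at least $2/3$, (8) holds together with the following bounds:

- the errors of the estimates in $g$ sum to at most $Ce^{C_*^2K^2}\Delta/\sigma_0$;
- $\|Q-\nabla G_Hf(y_J)\|\le Cd\Delta/H^2$.

We work on this event. Choose $c_1^2=1/(2C_*^2+1)$. Then
$$K^2e^{2C_*^2K^2}\le e^{(2C_*^2+1)K^2}-1=\Gamma^2,$$
and so
$$e^{C_*^2K^2}\Delta/\sigma_0\le\Delta_1/\sigma_0=\sqrt\varepsilon.$$
In particular, $\nu_J\le\Delta/\sigma_0\le\sqrt\varepsilon$. Use (5) with $p=0$, $m=J$ and $z_i=y_i$. Together with (4), (6) and (8), it gives
$$\|g-\nabla f(y_J)\|\le C\sqrt\varepsilon.\tag{9}$$

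**The Newton step.** By (4), (6), (8) and $(\star)$, we have $\|y_J-x^*\|\le C\rho_J\le h$. Also $d\Delta/H^2=Kh/H$ and $h<(2H)^{\beta-1}$. Hence Lemma 1 and $(\star)$ give
$$\|Q-\nabla^2f(x)\|\le\chi:=CL(1+K)H^{\beta-2}\le\tfrac12\qquad\text{whenever }\|x-x^*\|\le h.\tag{10}$$
In particular, $Q\succeq I/2$. Put $r=Q(\hat x-x^*)=Q(y_J-x^*)-g$. By (9), (10), (4) and $(\star)$,
$$\|r\|\le C\chi\rho_J+C\sqrt\varepsilon\le C\big(L(1+K)2^{-J/\beta}+1\big)\sqrt\varepsilon\le C\sqrt\varepsilon.$$
Thus $\|\hat x-x^*\|\le2\|r\|\le h$, and (10) gives $\|\nabla f(\hat x)\|\le2\|r\|$. By strong convexity,
$$f(\hat x)-f^*\le\tfrac12\|\nabla f(\hat x)\|^2\le C\varepsilon.$$
The method uses $\mathcal O(nJ)$ iterations of $\mathcal O(S)$ calls each. ∎

Theorem 2 has two regimes. For $\Gamma\le1$ the maximum level is of order $\Delta_1$, the level tolerated in [8] for bounded adversarial errors. For large $\Gamma$ it is smaller by a factor of order $\Gamma/\sqrt{\ln\Gamma}$. In that regime, a frozen symmetric noise with the same law at every point is more harmful than bounded adversarial noise of the same level. For example, $\beta=3$ gives
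$$\Delta_*=\frac{\varepsilon^{3/8}}d\sqrt{\ln(1+d\varepsilon^{3/4})},$$
and the two regimes meet at $\varepsilon=d^{-4/3}$.

## 4 Conclusion

The gain from overbatching depends on the joint law of the noise. Under pair-by-pair independence it ends at $B=d$. Under frozen noise the maximum level is of order $\Delta_*$, even with unlimited calls, and polynomially many calls attain it. This characterization is for $\beta>2$, success probability $2/3$ and $\varepsilon\le(L\ln(2dR))^{-C_0}$. We have not optimized the iteration or oracle complexity of Algorithm 1.

## References

1. Lobanov, A.: Improved iteration complexity in black-box optimization problems under higher order smoothness function condition. arXiv:2407.03507 (2024)
2. Moré, J., Wild, S.: Estimating computational noise. SIAM J. Sci. Comput. 33 (2011)
3. Polyak, B., Tsybakov, A.: Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm. 26 (1990)
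4. Bach, F., Perchet, V.: Highly-smooth zero-th order online optimization. COLT (2016)
5. Akhavan, A., Pontil, M., Tsybakov, A.: Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS (2020)
6. Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.: Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. JMLR 25 (2024)
7. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276 (2026)
8. Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)
9. Singer, Y., Vondrák, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS (2015)
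10. Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS (2016)
11. Prokhorov, B., Chebykin, S., Gasnikov, A., Beznosikov, A.: Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160 (2026)
12. Lyubarskaja, A., Rothenhäusler, D.: Nonparametric regression for random unbiased perturbations. arXiv:2511.20905 (2025)
13. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. 17 (2017)
14. Fabian, V.: Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist. 38 (1967)
15. Nash, S.: A multigrid approach to discretized optimization problems. Optim. Methods Softw. 14 (2000)
16. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. STOC (2015)
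17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

# APPENDIX

## A Auxiliary Facts and Results

**A.1 Concentration** [17]. If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|\le1$, then $\mathbb P(|\langle u,v\rangle|\ge y)\le2e^{-cky^2}$. A $d\times S$ standard Gaussian matrix $\mathbf Z$ satisfies $\mathbb E\|\mathbf Z\|^2\le C(d+S)$. Both constants are absolute.

**A.2 Poincaré inequality.** A mean-zero $C^1$ function $r$ on the sphere of radius $\varrho$ in $\mathbb R^d$ satisfies $\mathbb Er^2\le\frac{\varrho^2}{d-1}\mathbb E\|\nabla r\|^2$.

**A.3 Averages without a second moment.** For i.i.d. vectors $U_s$ in a Euclidean space,
$$\mathbb E\Big\|\frac1S\sum_{s=1}^SU_s-\mathbb EU_1\Big\|\le\frac2S\,\mathbb E\Big(\sum_s\|U_s\|^2\Big)^{1/2}\le2S^{-1/4}\big(\mathbb E\|U_1\|^{4/3}\big)^{3/4}.$$
The first step is symmetrization. The second bounds the $\ell_2$ norm by the $\ell_{4/3}$ norm and applies Jensen's inequality.

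**A.4 Proof of Lemma 2.** Along a line with unit speed, $\|x\|^2/t^2$ is a quadratic. On the support of $\psi_{\theta,t}$, its first two derivatives are bounded by $2/t$ and $2/t^2$. Hence the $k$th derivative of $\psi_{\theta,t}$ along the line is bounded by $C\|\theta\|t^{1-k}$ for $k\le l+1$.

For $k=2$ this is at most $Cc_0$. The Taylor remainder for an increment $v$ is at most
$$C\|\theta\|t\min\{(\|v\|/t)^l,(\|v\|/t)^{l+1}\}\le Cc_0\|v\|^\beta,$$
since $l<\beta\le l+1$. Take $c_0$ small. ∎

## B Missing Proof of Theorem 1

**Part (a).** Let $t^{2\beta}=\min\{1,d^2\Delta^2/(N\bar B)\}$ and $\alpha=c_0t^{\beta-1}/\sqrt d$. Draw $\theta$ uniformly from $\{\pm\alpha\}^d$. Put $v(x)=x\,\phi(\|x\|^2/t^2)/t$, so that $\|v(x)\|\le1$. By Lemma 2,
$$f_\theta(x)=\|x\|^2-2t\langle\theta,v(x)\rangle$$
belongs to $\mathcal F$, and its minimizer is $\theta$. We bound the Kullback–Leibler divergence between the transcripts before and after flipping one coordinate of $\theta$.

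*Case $B\le d$.* Use independent $\mathcal N(0,\Delta^2)$ noise. Flipping $\theta_j$ changes the value at $x$ by $4t\alpha|v_j(x)|$. By the chain rule over the $2NB$ calls, the $d$ divergences sum to at most $16NBt^2\alpha^2/\Delta^2$.

*Case $B>d$.* Consider the field
$$\xi(x)=\Delta\Big(\langle W,v(x)\rangle+\sqrt{1-\|v(x)\|^2}\;W_0\Big),\qquad(W,W_0)\sim\mathcal N(0,I_{d+1}).\tag{11}$$
Its value at every point has law $\mathcal N(0,\Delta^2)$. At each iteration draw two independent copies, one for the points $x_i^+$ and one for the points $x_i^-$. Each pair then has the stated law, so Definition 1 holds.

The whole function $f_\theta+\xi$ is determined by $(\Delta W-2t\theta,\,W_0)$. The transcript is thus a randomized function of $2N$ such Gaussian vectors. Each flip has divergence at most $16Nt^2\alpha^2/\Delta^2$.

In both cases the average divergence is at most
$$\frac{16N\bar Bt^2\alpha^2}{d\Delta^2}\le16c_0^2\le\frac1{50}.$$
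By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. So the fraction of coordinates in which $\hat x$ and $\theta$ differ in sign has mean at least $0.45$. It exceeds $0.1$ with probability at least $0.35/0.9=7/18$. On that event,
$$f_\theta(\hat x)-f_\theta^*\ge\tfrac12\|\hat x-\theta\|^2>\frac{c_0^2}{20}\min\{1,\mathcal E\}.$$
Some fixed $\theta$ has at least this failure probability.

*Remark.* A single copy of (11) is a frozen noise with identical symmetric marginals. The same argument, with $N=1$ and $\bar B=d$, applies to any number of calls. With probability at least $7/18$, the error exceeds $c\min\{1,(d\Delta^2)^{(\beta-1)/\beta}\}$. This is at least $\varepsilon$ when $\varepsilon\le c$ and $\Delta\ge C\Delta_1$.

**Part (b).** Take $S=\lfloor B/l\rfloor$ and $t^{2\beta}=d^2\Delta^2/(N\bar B)$, so that $t^{2\beta-2}=\mathcal E$. Starting from $x_0=0$, set $x_{k+1}=x_k-\eta_kg_k$, where $g_k$ is (2) computed at $x_k$ from the noisy values.

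Condition on the past. The noise contributes $\mathbf Zq/S$ to $g_k$, where $\mathbf Z$ has columns $Z_s$ and $q_s$ is a fixed linear combination of $2l$ noise values. By Definition 1, $\mathbb E[q_s\mid\mathbf Z]$ does not depend on $\mathbf Z$, and $\mathbb E[q_s^2\mid\mathbf Z]\le Cd\Delta^2/t^2$. So this contribution has mean zero. By Fact A.1, its second moment is at most
$$C(1+d/S)\,d\Delta^2/t^2\le CN\mathcal E.$$
Lemma 1, the inequality $\|\nabla f\|^2\le2L(f-f^*)$ and $N\ge d/\bar B$ now give
$$\|\mathbb Eg_k-\nabla f(x_k)\|^2\le M^2\mathcal E,\qquad\mathbb E\|g_k\|^2\le C\frac{dL}{\bar B}\big(f(x_k)-f^*\big)+CN\mathcal E.$$

Write $r_k=\mathbb E\|x_k-x^*\|^2$ and $e_k=\mathbb Ef(x_k)-f^*$ for the full expectations. Take $\eta_k=4/u$, where $u=k+k_0$ and $k_0=\lceil C'dL/\bar B\rceil$ with $C'$ large. Strong convexity and Young's inequality give
$$r_{k+1}\le(1-\eta_k/2)r_k-\eta_ke_k+C(\eta_k+N\eta_k^2)\mathcal E.$$
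Multiplying by $u(u-1)$, we get
$$4(u-1)e_k\le(u-1)(u-2)r_k-u(u-1)r_{k+1}+C(u+N)\mathcal E.$$
Sum over $k<N$ and use $\sum_k(u-1)\ge N^2/2$. By convexity, the average $\hat x$ of the $x_k$ with weights proportional to $u-1$ satisfies
$$\mathbb Ef(\hat x)-f^*\le Ck_0^2R^2/N^2+C\mathcal E.\qquad∎$$

## C Properties of the Approximations

**Proof of Lemma 1.** Let $z=x+v$. On the ball of radius $\|v\|$ around $z$, Assumption 1 gives $|T_z-T_x|\le(1+2^\beta)\|v\|^\beta$. Restrict this polynomial to lines through $z$. Equivalence of norms on univariate polynomials of degree at most $l$ gives
$$\|\nabla^jf(x+v)-\nabla^jT_x(x+v)\|\le C\|v\|^{\beta-j},\qquad j=1,2.\tag{12}$$
The weights satisfy $\sum_iw_iP(x+iv)=P(x)$ for every polynomial $P$ of degree below $l$. Hence
$$\Big\|\sum_iw_i\nabla^jf(x+iv)-\nabla^jf(x)\Big\|\le C\|v\|^{\beta-j},\qquad j=1,2.\tag{13}$$

Gaussian integration by parts gives
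$$G_tf(x)=\sum_iw_i\,\mathbb E\nabla f(x+i\sigma Z),\qquad\mathbb E\hat Q_tf(x)=\nabla G_tf(x).$$
Taking $v=\sigma Z$ in (13) proves both bias bounds.

For the second moment, write one summand of (2), applied to $f$, as $(\langle\nabla f(x),Z\rangle+r(Z))Z$. The function $r$ is odd, and (13) gives $\|\nabla r(z)\|\le C(\sigma\|z\|)^{\beta-1}$. Applying Fact A.2 conditionally on $\|Z\|$ gives $\mathbb E[r(Z)^2\|Z\|^2]\le Cdt^{2\beta-2}$. Also
$$\mathbb E[\langle\nabla f(x),Z\rangle^2\|Z\|^2]=(d+2)\|\nabla f(x)\|^2.$$
Averaging $S$ independent summands proves the stated bound.

Finally, let $e,e'$ be unit vectors. By (12), the polynomial $s\mapsto\langle e,\nabla^2T_x(x+se')e\rangle$ is bounded by $L+C$ on $[-1,1]$. It is therefore $CL$-Lipschitz there. One more use of (12) proves the bound on the variation of the Hessian. ∎

**Proof of Lemma 3.** Put $V_1=Z$ and $V_2=ZZ^\top-I$, and use the Frobenius inner product for matrices. For $j=1,2$ and every unit vector or matrix $U$,
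$$\|\langle U,V_j\rangle\|_3\le C,\qquad\big\|\,\|V_j\|_F\big\|_{12}\le Cd.\tag{14}$$
For $V_2$, the first bound follows by diagonalizing the symmetric part of $U$ and computing a fourth moment.

Condition on $(X,\xi)$, and suppose that $E$ holds. The estimators are linear in the function, so we treat $f$ and $\xi$ separately.

*Contribution of $f$.* On $E$ we have $\|X-x^*\|\le3R$. Each difference of values of $f$ in the estimators therefore has $L^4$ norm at most $CLR$. By (14), the expected sampling error is at most
$$CLRd\,\sigma^{-j}/\sqrt S\le C\Delta\sigma^{-j}.$$

*Contribution of $\xi$.* This is $\sigma^{-j}$ times a fixed linear combination of $2l$ sample averages of variables $\zeta V_j$. Here $\zeta$ is $\xi(X\pm i\sigma Z)$ or $\xi(X+i\sigma Z')$. Let $\Sigma_i^2=\mathbb E_Z\,\xi(y+i\sigma Z)^2$. Since $y$ is deterministic, Fubini's theorem gives $\mathbb E\Sigma_i^2\le\Delta^2$.

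The density of $\mathcal N(X,i^2\sigma^2I)$ with respect to $\mathcal N(y,i^2\sigma^2I)$ has fourth moment
$$\exp\big(6\|X-y\|^2/(i\sigma)^2\big)\le e^{6\Lambda^2}.$$
Hölder's inequality therefore gives $\|\zeta\|_{3/2}\le e^{\Lambda^2}\Sigma_i$.

By (14) and Hölder's inequality again, the mean of $\zeta V_j$ has norm at most $Ce^{\Lambda^2}\Sigma_i$, and $\zeta V_j$ has $L^{4/3}$ norm at most $Cde^{\Lambda^2}\Sigma_i$. Since $S\ge d^4$, Fact A.3 bounds the expected norm of the sample average by $Ce^{\Lambda^2}\Sigma_i$. Taking the expectation over $(X,\xi)$ completes the proof. ∎
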